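# A Gauss–Markov Theorem for Riemannian Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinary least squares (OLS) is unbiased for every design and every mean-zero error law, however many covariates are included. Existing coefficient tests for manifold-valued responses keep the number of covariates fixed. We determine how much of the Euclidean guarantee survives curvature, for responses in a small fixed ball of an analytic manifold and for mixed scalar and manifold predictors. The answer depends on the largest leverage $h$ of the design. If $h\le c/\log n$, intrinsic least squares with complex random weights has bias at most $e^{-c/h}$ standard errors under arbitrary independent errors. It gives asymptotically valid $t$- and Wald tests, and it is asymptotically best among nearly unbiased estimators under homoskedasticity. Conversely, wherever the curvature is nonzero, there are designs on which every estimator has bias at least $e^{-C/h}$ and no test detects effects of that size. Curvature therefore costs a logarithmic factor: the number of covariates that inference can accommodate is of order $n$ in flat space and of order $n/\log n$ in curved space. On non-flat symmetric spaces, the same barrier holds for a common treatment effect with one intercept per subject.

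## 1 Introduction

A regression coefficient is usually reported after adjustment for many other variables, such as subjects, sites and interactions. With Euclidean responses this adjustment costs only variance. OLS stays unbiased even when the errors are skewed and differ in law from one observation to the next. Studies of diffusion tensors, rotations and directions need the same assurance.

Chen, Huang and Zeng (2026) proposed Riemannian Ordinary Least Squares (ROLS) as a regression whose coefficients can be read like those of OLS. ROLS accepts scalar and manifold predictors and tests each coefficient. Its theory fixes the dimension of the model, and its linearization leaves a curvature bias when the true relationship is geodesic. Intrinsic least squares avoids that linearization (Fletcher, 2013; Kim et al., 2014; Cornea et al., 2017), and tests are also available for Fréchet regression (Song et al., 2026). To our knowledge, none of this inference allows a growing number of unrestricted coefficients. For a single mean, Pennec (2019) expands the finite-sample bias and McCormack and Hoff (2022) study unbiased estimation.

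General results on many parameters cover only part of the problem. The theory of regression $M$-estimators relies mainly on identically distributed additive errors (Huber, 1973; Mammen, 1989; Lei et al., 2018). With $N$ parameters in a general estimating equation, plug-in inference can fail at $N\asymp\sqrt n$ (Cattaneo et al., 2019), and the jackknife reaches almost $n^{2/3}$ (Lin et al., 2024). Corrections of higher order reach $n^{1-\epsilon}$ in parametric families (Koltchinskii, 2022; Bonhomme et al., 2026); see also Beyhum et al. (2026) for panels. Table 1 compares these settings.

**Table 1.** Coefficient inference with $N$ parameters.

| Method | Setting | Range of $N$ |
|---|---|---|
| Intrinsic least squares | Manifold response | fixed |
| ROLS | Tangent linearization | fixed |
| Jackknifed $Z$-estimator | Identically distributed observations | $n^{2/3-\epsilon}$ |
| Higher-order corrections | Parametric family | $n^{1-\epsilon}$ |
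| **This paper** | Manifold response, fixed design, arbitrary local error laws | $n/\log n$, with a matching converse |

We close this gap with an estimator that averages roots of the normal equations under complex random weights. This paper makes four contributions.

- We prove exponentially small bias for every design of leverage at most $c/\log n$, without convexity, sparsity or a likelihood (Theorem 4.1).
- We obtain coefficient tests and a Gauss–Markov optimality statement in that whole range (Theorems 4.2 and 4.3).
- We show that both the exponential bias and the logarithmic threshold are unavoidable on every non-flat manifold (Theorem 5.1).
- We show that the threshold persists for paired comparisons on every non-flat symmetric space (Theorem 5.3).

Several ingredients have precedents. Random real weights in estimating equations are studied by Chatterjee and Bose (2005). Stefanski (1989) cancels Gaussian measurement error by adding imaginary noise; our weights need no knowledge of the noise law. The optimality proof uses the tilting approach of Hansen (2022). The lower bounds start from the polynomial form of expectations (Halmos, 1946) and use moment matching (Lepski et al., 1999; Wu and Yang, 2016).

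## 2 Notation and Preliminaries

Let $\mathcal M$ be a complete, connected, real-analytic Riemannian manifold of dimension $d$, with distance $d_{\mathcal M}$. Fix a reference point $o$ and identify $T_o\mathcal M$ with $\mathbb R^d$ by an orthonormal frame. Parallel transport is written $\Gamma$. Complex vectors carry the Hermitian norm, and $\top$ is the transpose without conjugation.

The responses $Y_1,\dots,Y_n\in\mathcal M$ are independent, with $n\ge3$. The predictors are treated as fixed. As in ROLS, a manifold predictor is lifted at its empirical Fréchet mean $\bar X_j$ and transported along a prescribed path, giving $x_{ij}=\Gamma_{\bar X_j\to o}\mathrm{Log}_{\bar X_j}X_{ij}$. Together with scalar predictors $z_{ik}$ this gives
$$Z_i\beta=\sum_{j=1}^p\alpha_jx_{ij}+\sum_{k=1}^qz_{ik}v_k,\qquad \beta=(\alpha_1,\dots,\alpha_p,v_1,\dots,v_q).$$
Only the linearity of $\beta\mapsto Z_i\beta$ is used, so matrix coefficients are also allowed.

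The full parameter is $\theta=(a,\beta)\in\mathbb R^N$, where $a\in\mathbb R^d$ locates the unknown base point. Put
$$D_i\theta=(a,Z_i\beta)\in\mathbb R^{2d},\qquad A=\sum_iD_i^\top D_i,\qquad h=\max_i\|D_iA^{-1}D_i^\top\|.$$
We assume that $A$ is invertible and call $h$ the leverage. It satisfies $h\ge1/n$, and $h\asymp N/n$ when the individual leverages are comparable. For a contrast $\xi^\top\theta$, the scale of the Euclidean standard error is $\|\xi\|_*=(\xi^\top A^{-1}\xi)^{1/2}$.

## 3 Complex-Weighted Least Squares

### 3.1 Model and Estimation

For $\eta=(a,u)$ let $\mu(\eta)=\mathrm{Exp}_{\mathrm{Exp}_oa}(\Gamma u)$, where $\Gamma$ is transport along $t\mapsto\mathrm{Exp}_o(ta)$.

**Definition 3.1 (Intrinsic linear model).** With $\eta_i^*=D_i\theta^*$, the model is
$$\mathbb E\,\mathrm{Log}_{\mu(\eta_i^*)}Y_i=0,\qquad i=1,\dots,n.\tag{1}$$

Equation (1) is the first-order condition for $\mu(\eta_i^*)$ to be the Fréchet mean of $Y_i$. With scalar predictors it is the mean model of multiple geodesic regression. In $\mathbb R^d$ it reads $\mathbb EY_i=a+Z_i\beta$.

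The least-squares score is $\psi(y,\eta)=-\tfrac12\nabla_\eta d_{\mathcal M}^2(y,\mu(\eta))$. With $\varepsilon_i=\psi(Y_i,\eta_i^*)$, which has mean zero, define
$$J=-\sum_iD_i^\top\,\mathbb E\partial\psi(Y_i,\eta_i^*)\,D_i,\qquad \Omega=\sum_iD_i^\top\mathrm{Cov}(\varepsilon_i)D_i,\qquad V=J^{-1}\Omega J^{-1}.$$

Draw independent weights $w_i=2e^{\mathrm i t_i}$, where $t_i$ has density $(1+\cos t)/(2\pi)$ on $[-\pi,\pi]$. Then $\mathbb Ew_i=1$ and $\mathbb Ew_i^k=0$ for all $k\ge2$. Hence
$$\mathbb Ef(w_i)=f(0)+f'(0)\tag{2}$$
for every $f$ holomorphic on a disc about $0$ of radius greater than $2$. We seek a root $\theta\in\mathbb C^N$ of
$$\sum_iw_iD_i^\top\psi(Y_i,D_i\theta)=0.\tag{3}$$

To select a root, we use rough guesses $\eta_i^0\in\mathbb R^{2d}$ of the $\eta_i^*$, called anchors, and constants $r,\lambda>0$. For concentrated data all anchors can be zero. Let $\Pi_i$ project onto the closed complex ball of radius $3r$ about $\eta_i^0$, and set
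$$M=-\sum_iw_iD_i^\top\partial\psi(Y_i,\eta_i^0)D_i,\qquad \chi_i(\eta)=\psi(Y_i,\eta)-\partial\psi(Y_i,\eta_i^0)\eta .$$
If $M$ is invertible and $\|A^{1/2}M^{-1}A^{1/2}\|\le2/\lambda$, let $\theta(w)$ be the fixed point of
$$T(\theta)=M^{-1}\sum_iw_iD_i^\top\chi_i(\Pi_iD_i\theta).\tag{4}$$
Otherwise let $\theta(w)=A^{-1}\sum_iD_i^\top\eta_i^0$. A fixed point at which no projection is active solves (3). Under Assumption 3.2 below, each iteration of (4) at least halves the distance to the fixed point.

From $B$ independent weight vectors, the estimator and its covariance estimate are
$$\hat\theta=\frac1B\sum_{b=1}^B\mathrm{Re}\,\theta(w^{(b)}),\qquad \hat V=\frac1{2B}\sum_{b=1}^B\mathrm{Im}\,\theta(w^{(b)})\,\mathrm{Im}\,\theta(w^{(b)})^\top.$$

### 3.2 Geometric Conditions

**Assumption 3.2.** There are positive constants $L,\lambda,r$ with $36Lr\le\lambda$ such that the following hold.

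1. Model (1) holds.
2. Almost surely, $\psi(Y_i,\cdot)$ extends holomorphically to the complex ball of radius $5r$ about $\eta_i^*$. There, it and its first two derivatives have norm at most $L$.
3. $J\succeq\lambda A$.
4. The anchors, which may depend on the data, satisfy $|\eta_i^0-\eta_i^*|\le r$.

Condition 2 holds for small $r$ whenever the pairs $(Y_i,\eta_i^*)$ lie in a compact set on which $y$ avoids the cut locus of $\mu(\eta)$. Condition 4 asks only for constant accuracy.

All four conditions are automatic for concentrated data. Call a design *regular* if
$$\Big|\sum_iZ_i\beta\Big|^2\le\frac n2\sum_i|Z_i\beta|^2\quad\text{for all }\beta.$$
Centered designs, such as those of ROLS, are regular. So are designs in which half of the $Z_i$ vanish. Let $\mathcal P_r$ be the set of all product laws that satisfy (1) with $\max_i|\eta_i^*|\le r$ and $d_{\mathcal M}(Y_i,o)\le r$.

**Proposition 3.3 (Concentrated data).** There is $r_0=r_0(\mathcal M,o)>0$ with the following property. For $r\le r_0$, every regular design and every law in $\mathcal P_r$ satisfy Assumption 3.2 with zero anchors, $\lambda=1/4$, and $L=L(\mathcal M,o)$.

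The radius $r_0$ depends on neither $n$ nor the design. We also take it so small that (1) characterizes the Fréchet means in $\mathcal P_r$ (Afsari, 2011). Whenever $\mathcal P_r$ appears below, $r\le r_0$ is fixed.

## 4 Statistical Properties

We first bound the bias and the error of the linear approximation. Tests and optimality then follow.

### 4.1 Bias and Convergence Rate

**Theorem 4.1 (Exponentially small bias).** There are $c,C>0$, depending only on $d,L,\lambda,r$, with the following property. If Assumption 3.2 holds and $h\log n\le c$, then for all $\xi\in\mathbb R^N$ and $B\ge1$,
$$|\mathbb E\,\xi^\top(\hat\theta-\theta^*)|\le e^{-c/h}\|\xi\|_*,\tag{5}$$
$$\mathbb E\Big|\xi^\top(\hat\theta-\theta^*)-\xi^\top J^{-1}\sum_iD_i^\top\varepsilon_i\Big|^2\le C\Big(h+\frac1B\Big)\|\xi\|_*^2.\tag{6}$$

In particular, every contrast is estimated with error $O(\|\xi\|_*)$, as in Euclidean OLS. Each observation may have its own error law, and the design needs no replication or block structure.

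The mechanism is identity (2). After averaging over $w_i$, the root is an affine function of the $i$th score, so that score can be replaced by its expectation. Once all scores have been replaced, $\theta^*$ solves the equation for every choice of weights. The main work, done in Appendix A, is to keep all $n$ fitted indices in the domain of holomorphy during these replacements.

### 4.2 Coefficient Tests and Optimality

In this subsection $n,B\to\infty$ with $h\log n\le c$. The design, the laws and the contrasts may vary with $n$, while the constants in Assumption 3.2 stay fixed.

**Theorem 4.2 (Coefficient tests).** Suppose also that $\Omega\succeq\lambda'A$ for a fixed $\lambda'>0$. For nonzero $\xi$, and for matrices $\Xi$ with a fixed number $k$ of linearly independent columns,
$$\frac{\xi^\top(\hat\theta-\theta^*)}{(\xi^\top\hat V\xi)^{1/2}}\xrightarrow{d}\mathcal N(0,1),\qquad (\hat\theta-\theta^*)^\top\Xi(\Xi^\top\hat V\Xi)^{-1}\Xi^\top(\hat\theta-\theta^*)\xrightarrow{d}\chi^2_k .$$

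This gives a $t$-test of $\alpha_j=0$ and a Wald test of $v_k=0$. The real parts of the roots supply the estimate, and their imaginary parts supply heteroskedasticity-robust standard errors.

Let $H_i$ be the Hessian of $\frac12\mathbb Ed_{\mathcal M}^2(Y_i,\cdot)$ at $\mu(\eta_i^*)$. Call the errors *homoskedastic* if $\mathrm{Cov}(\mathrm{Log}_{\mu(\eta_i^*)}Y_i)=\sigma^2H_i$ for a fixed $\sigma>0$. In flat space $H_i=I$, so this is the classical condition.

**Theorem 4.3 (Gauss–Markov optimality).** Consider regular designs and homoskedastic laws in $\mathcal P_r$ with $\max_i|\eta_i^*|\le r/2$. At these laws, $\xi^\top\hat\theta$ has mean squared error $(1+o(1))\sigma^2\xi^\top J^{-1}\xi$. Every estimator of $\xi^\top\theta$ whose bias is $o(\|\xi\|_*)$ uniformly over $\mathcal P_r$ has variance at least $(1-o(1))\sigma^2\xi^\top J^{-1}\xi$ there.

Proposition 3.3 and Theorems 4.2–4.3 are proved in Appendix B.

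## 5 The Cost of Curvature

If $\mathcal M$ is flat, then $\mu(a,u)=a+u$ in normal coordinates. OLS is then exactly unbiased on $\mathcal P_r$, with error $O(\|\xi\|_*)$ for every regular design. We now show that any curvature removes both properties. Estimators and tests may be randomized.

### 5.1 General Manifolds

Let $n=4mK$. Half of the observations form a reference group with $Z_i=0$. The rest form $2K$ groups of size $m$, with $Z_i\beta=u_g$ in group $g$. The target is the main effect $v=(2K)^{-1}\sum_gu_g$, which is a single coefficient under sum-to-zero coding. This one-way layout is regular and has $h=1/m$. Each coordinate of $v$ has $\|\xi\|_*^2=2/n$.

**Theorem 5.1 (Curvature lower bound).** Suppose that the curvature tensor at $o$ is nonzero. There is $C=C(\mathcal M,o,r)$ such that, for all $m,K\ge1$:

(a) Every estimator of $v$ has bias of norm at least $e^{-C/h}$ at some law in $\mathcal P_r$.

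(b) For $0<\epsilon\le1$, every test of $v=0$ with level $\alpha$ on $\mathcal P_r$ has power at most $\alpha+\epsilon$ at some law in $\mathcal P_r$ with $|v|\ge\epsilon^2e^{-C/h}$.

The proof is in Appendix C. Since $e^{-C/h}=n^{-C/(h\log n)}$, Theorems 4.1 and 5.1 give the following.

**Corollary 5.2 (Logarithmic threshold).** Suppose that the curvature at $o$ is nonzero. On $\mathcal P_r$, the Euclidean rate is attainable for all regular designs with $h\le c/\log n$. For the one-way layout, the minimax root mean squared error is at least $n^{-1/4}$ when $h\ge4C/\log n$. It is at least $n^{-o(1)}$ when $h\log n\to\infty$.

### 5.2 Paired Comparisons on Symmetric Spaces

The target in Theorem 5.1 averages effects that differ between groups. A common effect is a harder case for a lower bound, because a nonlinear center can still admit a nuisance-free moment condition. For example, independent points on a sphere with the same extrinsic mean direction satisfy $\mathbb E[Y\wedge Y']=0$.

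Keep the reference group and split the other $2mK$ observations among $K$ subjects. Subject $g$ has $m$ control observations with $Z_i\beta=u_g$ and $m$ treated observations with $Z_i\beta=u_g+v$. This is a design with incidental parameters in the sense of Neyman and Scott (1948). It is regular, with $h\le1/m$ and $\|\xi\|_*^2=8/n$ for the coordinates of $v$.

**Theorem 5.3 (Paired comparisons).** Let $\mathcal M$ be a non-flat symmetric space. There is a plane in $T_o\mathcal M$, and for each integer $k\ge2$ a constant $C_k=C_k(\mathcal M,r)$, with the following property. Let $v_0$ lie in that plane, with $|v_0|\le C_k^{-m}$. Then every test of $v=0$ with level $\alpha$ on $\mathcal P_r$ has power at most
$$\alpha+C_k^m\sqrt K\,|v_0|^k$$
at some law in $\mathcal P_r$ with $v=v_0$. If $k>m$, the bound is $\alpha$.

Thus, when $m$ is fixed, there are fixed nonzero effects against which no test has guaranteed power above its level, however many subjects are observed. When $m=o(\log n)$, effects of size $n^{-\delta}$ remain undetectable for every $\delta>0$. This applies to $S^2$, $\mathrm{SO}(3)$, $\mathbb H^3$ and affine-invariant $\mathrm{Sym}^+(3)$. In flat space, paired differences give the rate $n^{-1/2}$ already at $m=1$. The proof is in Appendix D.

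## 6 Conclusions

For concentrated manifold responses, the guarantees of OLS hold up to an exponentially small bias, with as many as order $n/\log n$ covariates. Neither qualification can be removed unless the manifold is flat.

Several questions remain. First, the constants in the two exponents do not match, and we report no numerical experiments. Second, widely spread data require anchors of constant accuracy, which we have not constructed for general designs. Third, the upper bound uses analyticity and does not cover errors that reach the cut locus.

## References

Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* 139.

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

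Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.* 86.

Chatterjee, S. and Bose, A. (2005). Generalized bootstrap for estimating equations. *Ann. Statist.* 33.

Chen, X., Huang, Y. and Zeng, Y. (2026). Riemannian ordinary least squares. *NeurIPS*; arXiv:2611.10459.

Cornea, E., Zhu, H., Kim, P. and Ibrahim, J. G. (2017). Regression models on Riemannian symmetric spaces. *J. R. Stat. Soc. B* 79.

Fletcher, P. T. (2013). Geodesic regression and the theory of least squares on Riemannian manifolds. *Int. J. Comput. Vis.* 105.

Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* 17.

Hansen, B. E. (2022). A modern Gauss–Markov theorem. *Econometrica* 90.

Helgason, S. (1978). *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press.

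Huber, P. J. (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann. Statist.* 1.

Kim, H. J., et al. (2014). Multivariate general linear models (MGLM) on Riemannian manifolds with applications to statistical analysis of diffusion weighted images. *CVPR*.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.* 50.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* 172.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

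Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann. Statist.* 17.

McCormack, A. and Hoff, P. (2022). The Stein effect for Fréchet means. *Ann. Statist.* 50.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.

Pennec, X. (2019). Curvature effects on the empirical mean in Riemannian and affine manifolds. arXiv:1906.07418.

Song, W., Dubey, P., Müller, H.-G. and Petersen, A. (2026). Inference for Fréchet regression. arXiv:2605.19519.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62.

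## Appendix A. Proof of Exponentially Small Bias (Theorem 4.1)

Constants depend only on $d,L,\lambda,r$. The constant $c$ is chosen last. Since $h\le c$, we may take $h$ as small as needed.

### A.1 Normalization

Replace $\theta$ by $A^{1/2}(\theta-\theta^*)$, and write $\psi_i=\psi(Y_i,\eta_i^*+\cdot)$ and $\bar\psi_i=\mathbb E\psi_i$. The estimator is equivariant under this change. Now $\theta^*=0$, $\bar\psi_i(0)=0$, $A=I$, $\|D_i\|^2\le h$ and $N\le2dn$. We repeatedly use
$$\sum_i|D_i\theta|^2=|\theta|^2,\qquad\Big|\sum_iD_i^\top x_i\Big|^2\le\sum_i|x_i|^2,\qquad\Big\|\sum_iD_i^\top X_iD_i\Big\|\le\max_i\|X_i\|.$$

Until Section A.5, the anchors are the true values $0$. Let $\mathcal F$ be the set of holomorphic maps from the ball of radius $5r$ in $\mathbb C^{2d}$ to $\mathbb C^{2d}$ whose values and first two derivatives are bounded by $3L$. For $\phi=(\phi_1,\dots,\phi_n)\in\mathcal F^n$, define $M(\phi)$, $T$ and $\theta(\phi)$ as in Section 3.1, with $\phi_i$ in place of $w_i\psi_i$.

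The map $\eta\mapsto\phi_i(\eta)-\partial\phi_i(0)\eta$ is $9Lr$-Lipschitz on the ball of radius $3r$. So $T$ has Lipschitz constant at most $18Lr/\lambda\le1/2$ whenever it is used. In all cases $|\theta(\phi)|\le C\sqrt n$. Put
$$U(\phi)=\max\Big\{\frac6\lambda\|M(\phi)-J\|,\ \frac1r\max_i|D_i\theta(\phi)|\Big\}.$$

If $U(\phi)<3$, then $\|M^{-1}\|\le2/\lambda$ and no projection is active. Hence $\theta=\theta(\phi)$ satisfies
$$\sum_iD_i^\top\phi_i(D_i\theta)=0.\tag{7}$$
In that case $\hat J=-\sum_iD_i^\top\partial\phi_i(D_i\theta)D_i$ is within $9Lr\le\lambda/4$ of $M$, so $\|\hat J^{-1}\|\le4/\lambda$.

### A.2 Stability and Concentration

**Lemma A.1.** Suppose $U(\phi)\le2$. For each $j$, form $\phi^j$ by replacing $\phi_j$ with an arbitrary $\phi_j'\in\mathcal F$. For $\xi\in\mathbb C^N$ put
$$\Delta_j=\theta(\phi^j)-\theta(\phi),\qquad\delta_j=(\phi_j'-\phi_j)(D_j\theta),\qquad\hat\gamma_j=D_j\hat J^{-\top}\xi.$$
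Then

(a) $|\Delta_j|\le C\sqrt h$ and $|U(\phi^j)-U(\phi)|\le Ch$;

(b) $\sum_j|\xi^\top\Delta_j|^2\le C|\xi|^2$ and $\sum_j|\xi^\top\Delta_j-\hat\gamma_j^\top\delta_j|^2\le Ch^2|\xi|^2$;

(c) for some $C_1\ge1$ and all $i$, both $r^{-2}\sum_j|D_i\Delta_j|^2$ and $\sum_j(U(\phi)-U(\phi^j))_+^2$ are at most $C_1h$.

*Proof.* (a) We have $\|M(\phi^j)-M(\phi)\|\le6Lh$, so $\|M(\phi^j)^{-1}\|\le2/\lambda$. By (7), the contraction for $\phi^j$ moves $\theta(\phi)$ by $M(\phi^j)^{-1}D_j^\top\delta_j$. This vector has norm at most $C\sqrt h$, and $|\Delta_j|$ is at most twice its norm. Thus $|D_i\Delta_j|\le Ch$ for every $i$.

(b) By (a), equation (7) also holds for $\phi^j$. Subtracting the two equations and expanding gives
$$\hat J\Delta_j=D_j^\top(\delta_j+e_j)+\sum_iD_i^\top q_{ij},\qquad|e_j|\le Ch,\quad|q_{ij}|\le C|D_i\Delta_j|^2.$$
Let $S$ be the operator norm of the matrix with columns $\Delta_j$. Then $\sum_j|D_i\Delta_j|^2\le2dhS^2$. By Cauchy–Schwarz and (a),
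$$\sum_j\Big|\sum_i\hat\gamma_i^\top q_{ij}\Big|^2\le C\sum_j|\Delta_j|^2\sum_i|\hat\gamma_i|^2|D_i\Delta_j|^2\le Ch^2S^2|\xi|^2.$$
Therefore
$$\Big(\sum_j|\xi^\top\Delta_j-\hat\gamma_j^\top\delta_j|^2\Big)^{1/2}\le Ch(1+S)|\xi|.$$
Since $\sum_j|\hat\gamma_j^\top\delta_j|^2\le C|\xi|^2$, we obtain $S\le C+Ch(1+S)$. For small $h$ this gives $S\le C$, which proves both claims.

(c) The first bound follows from $S\le C$. It implies the second when the maximum defining $U(\phi)$ is attained at an index $i$. Otherwise choose unit vectors $x,y$ with $|x^\top(M(\phi)-J)y|=\|M(\phi)-J\|$. Then $U(\phi)-U(\phi^j)\le C|D_jx||D_jy|$, and the squares of these bounds sum to at most $Ch$. ∎

**Lemma A.2.** Let $f\in[0,1]$ be a function of $n$ independent variables, and let $f^j$ be its value after resampling the $j$th. Suppose that $W=\sum_j(f-f^j)_+^2\le\nu$ outside an event of probability at most $\pi$. If $t>0$ and $n\pi e^t\le\nu$, then
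$$\mathbb P(f\ge\mathbb Ef+x)\le\exp(-tx+2\nu t^2).$$

*Proof.* The symmetrized modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.15) gives $\mathrm{Ent}(e^{sf})\le s^2\mathbb E[We^{sf}]$ for $s>0$. For $s\le t$, the right side is at most $s^2(\nu\mathbb Ee^{sf}+n\pi e^s)\le2\nu s^2\mathbb Ee^{sf}$. Thus $s^{-1}\log\mathbb Ee^{sf}$ has derivative at most $2\nu$. Integrate from $0$ to $t$ and apply Markov's inequality. ∎

### A.3 Replacing the Scores

For $0\le k\le n$, consider the configuration
$$\phi_i=w_i\psi_i\quad(i\le k),\qquad\phi_i=w_i\bar\psi_i\quad(i>k).$$
Write $\theta_k,M_k,U_k$ for its values. The entries are independent, and $\theta_0=0$ identically.

We have $\mathbb EM_k=J$. The centered summands of $M_k$ have norm at most $Ch$, and both matrix variances have norm at most $Ch$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives, for small $c$,
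$$\mathbb P(\|M_k-J\|>\lambda/24)\le2Ne^{-1/(Ch)}\le1/8.\tag{8}$$

Set $\nu=C_1h$ and $\omega=e^{-1/(32\nu)}$. Taking $c$ small makes $\omega$ smaller than any prescribed negative power of $n$. We first show that
$$\mathbb P(U_k\le1/4)\ge3/4\quad\Longrightarrow\quad\mathbb P(U_k\ge1)\le\omega.\tag{9}$$
Take $f=\min(U_k,1)$. If $f>f^j$ for some $j$, the resampled configuration has $U<1$, so $U_k\le2$ by Lemma A.1(a). Lemma A.1(c) therefore gives $W\le\nu$ everywhere. The hypothesis gives $\mathbb Ef\le1/2$. Lemma A.2 with $\pi=0$, $x=1/2$ and $t=1/(8\nu)$ proves (9).

We now prove by induction that $\mathbb P(U_k\ge1)\le\omega$ for every $k$. For $k=0$ this follows from (8) and (9). Assume it for $0,\dots,k-1$.

*Step 1: the mean.* Fix $j\le k$. Configurations $j-1$ and $j$ differ only in entry $j$. Let $\phi^\circ$ be the configuration obtained by setting that entry to zero, and let $G=\{U(\phi^\circ)\le3/2\}$. This event does not involve $(w_j,Y_j)$. By Lemma A.1(a), $\mathbb P(G^c)\le\mathbb P(U_{j-1}\ge1)\le\omega$.

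On $G$, put $\zeta g$ in entry $j$, where $g\in\{\psi_j,\bar\psi_j\}$ and $|\zeta|<3$. Every such configuration has $U\le2$. Its root solves (7) with an invertible Jacobian, strictly inside the projection balls. By the holomorphic implicit function theorem and uniqueness of the fixed point, the root is holomorphic in $\zeta$. By (2), its average over $\zeta=w_j$ is
$$\theta(\phi^\circ)+\hat J(\phi^\circ)^{-1}D_j^\top g\big(D_j\theta(\phi^\circ)\big).$$
This is affine in $g$. Averaging over $Y_j$ gives $\mathbb E[(\theta_j-\theta_{j-1})\mathbf 1_G]=0$. Summing over $j$ and using $|\theta_j|\le C\sqrt n$, we obtain
$$|\mathbb E\theta_k|\le Cn^{3/2}\omega.\tag{10}$$

*Step 2: the second moment.* Lemma A.1(a) gives $\mathbb P(U_k>2)\le\mathbb P(U_{k-1}\ge1)\le\omega$. By the Efron–Stein inequality and Lemma A.1(b), the variance of $\xi^\top\theta_k$ is at most $C(1+n^2\omega)|\xi|^2$. Apply this to the rows of $D_i$ and use (10) to get
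$$\mathbb E|D_i\theta_k|^2\le Ch\quad\text{for every }i.\tag{11}$$

*Step 3: all indices together.* Let $f_i=\min(|D_i\theta_k|/r,1)$. By (11), $\mathbb Ef_i\le1/8$. By Lemma A.1(c), its $W$ is at most $\nu$ on $\{U_k\le2\}$. Take $t=1/(64\nu)$, so that $n\omega e^t=n\sqrt\omega\le1/n\le\nu$. Lemma A.2 gives $\mathbb P(f_i\ge1/4)\le e^{-t/16}$.

For small $c$ we have $ne^{-t/16}\le1/8$. A union bound and (8) now give $\mathbb P(U_k\le1/4)\ge3/4$, and (9) closes the induction. In particular, (10) and (11) hold for $k=n$.

### A.4 Linear Expansion

Take $k=n$ and a real $\xi$, and write $\theta=\theta_n$. Put
$$\gamma_i=D_iJ^{-1}\xi,\qquad R=\xi^\top\theta-\sum_i\gamma_i^\top\phi_i(0).$$
By (10), $|\mathbb ER|\le Cn^{3/2}\omega|\xi|$. On $\{U_n\le2\}$, resampling entry $j$ changes $R$ by
$$(\xi^\top\Delta_j-\hat\gamma_j^\top\delta_j)+(\hat\gamma_j-\gamma_j)^\top\delta_j+\gamma_j^\top\{\delta_j-(\phi_j'-\phi_j)(0)\}.$$
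By Lemma A.1(b) and the resolvent identity, the sum over $j$ of the squared changes is at most
$$Ch^2|\xi|^2+C|(J-\hat J)^\top J^{-1}\xi|^2+C\sum_j|\gamma_j|^2|D_j\theta|^2.$$
By (11), the last term has expectation at most $Ch|\xi|^2$. For the middle term, write
$$(J-\hat J)^\top J^{-1}\xi=\sum_iD_i^\top\{\partial\phi_i(D_i\theta)-\partial\phi_i(0)\}^\top\gamma_i+\sum_iD_i^\top\{\partial\phi_i(0)-\partial\bar\psi_i(0)\}^\top\gamma_i.$$
The first sum has squared norm at most $C\sum_i|\gamma_i|^2|D_i\theta|^2$. The second has independent centered terms, so its second moment is at most $Ch\sum_i|\gamma_i|^2$.

The event $\{U_n>2\}$ contributes at most $Cn^2\omega|\xi|^2$ to the expected sum of squared changes. Efron–Stein therefore yields
$$\xi^\top\theta=\sum_iw_i\gamma_i^\top\varepsilon_i+R,\qquad\mathbb E|R|^2\le Ch|\xi|^2.\tag{12}$$

### A.5 Arbitrary Anchors

On $\{U_n<1\}$, the matrix $M$ formed at the actual anchors is within $3Lr\le\lambda/12$ of $M_n$. It therefore passes the invertibility check. Moreover, each $D_i\theta_n$ is within $2r$ of its anchor. Hence $\theta_n$ is a fixed point of the actual contraction (4), and $\theta(w)=\theta_n$.

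Off this event both vectors have norm at most $C\sqrt n$. Thus (10) and (12) hold for $\theta(w)$. Since $n\le e^{c/h}$, (10) gives (5) for small $c$. Finally, $\mathrm{Re}\,w_i$ has mean $1$ and variance $1$. Averaging the real part of (12) over $B$ replicates gives (6). ∎

## Appendix B. Proofs of Regularity, Inference and Optimality

*Proof of Proposition 3.3.* The score is jointly analytic near $(o,0)$. This gives condition 2 for all small $r$, with a fixed $L$. Since $d\mu(0)(a,u)=a+u$,
$$\theta^\top J\theta\ge\sum_i|a+Z_i\beta|^2-Cr\,\theta^\top A\theta.$$
Regularity gives $2|a^\top\sum_iZ_i\beta|\le2^{-1/2}\theta^\top A\theta$. Hence $J\succeq(1-2^{-1/2}-Cr)A\succeq A/4$ for small $r$. Shrink $r_0$ so that $36Lr_0\le1/4$. Conditions 1 and 4 hold by the definition of $\mathcal P_r$. ∎

*Proof of Theorem 4.2.* Use the normalization of Appendix A, and scale $\xi$ so that $\xi^\top V\xi=1$. Since $\|J\|\le L$ and $\Omega\succeq\lambda'I$, we have $|\xi|\le C$. The variables $x_i=\gamma_i^\top\varepsilon_i$ are independent and centered, with total variance $1$ and $|x_i|\le C\sqrt h$. Thus $\sum_ix_i\to\mathcal N(0,1)$ in law and $\sum_ix_i^2\to1$ in probability. By (6), $\xi^\top(\hat\theta-\theta^*)$ has the same normal limit.

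The variable $\mathrm{Im}\,w_i$ is bounded, with mean $0$ and variance $2$. Given the data, the sums $G_b=\sum_i\mathrm{Im}(w_i^{(b)})x_i$ are therefore independent. They have second moment $2\sum_ix_i^2$ and fourth moment at most $C(\sum_ix_i^2)^2$. Hence $(2B)^{-1}\sum_bG_b^2\to1$ in probability. By (12) and Minkowski's inequality, $\xi^\top\hat V\xi\to1$ in probability.

For the Wald statistic, change basis in the column space of $\Xi$ so that $\Xi^\top V\Xi=I$. Then apply the Cramér–Wold device and polarization. ∎

*Proof of Theorem 4.3.* Write $\mu_i=\mu(\eta_i^*)$ and $e_i=\mathrm{Log}_{\mu_i}Y_i$. By (1),
$$J=\sum_iD_i^\top d\mu(\eta_i^*)^\top H_i\,d\mu(\eta_i^*)D_i.$$
So $\Omega=\sigma^2J$ and $V=\sigma^2J^{-1}$. Put $s^2=\xi^\top V\xi\asymp\|\xi\|_*^2$. The first claim now follows from (6).

Let $b=V\xi/s$. Then $\xi^\top b=s$, $b^\top Jb=\sigma^2$ and $|D_ib|\le C\sqrt h$. Fix $t\in(0,1]$. The parameter $\theta^*+tb$ has means $\mu_i'=\mathrm{Exp}_{\mu_i}\delta_i$, where $\delta_i=t\,d\mu(\eta_i^*)D_ib+O(|D_ib|^2)$.

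Multiply the law of $Y_i$ by the density $1+\tau_i^\top e_i$. The requirement $\mathbb E[(1+\tau_i^\top e_i)\mathrm{Log}_{\mu_i'}Y_i]=0$ is a linear equation of the form
$$(\sigma^2H_i+O(|\delta_i|))\tau_i=H_i\delta_i+O(|\delta_i|^2).$$
Since $H_i$ is uniformly close to $I$, its solution is $\tau_i=\delta_i/\sigma^2+O(|\delta_i|^2)$.

For large $n$ the tilted product law lies in $\mathcal P_r$ and has parameter $\theta^*+tb$. Its $\chi^2$ divergence from the original law is
$$\prod_i(1+\sigma^2\tau_i^\top H_i\tau_i)-1\le\exp(t^2+O(\sqrt h))-1.$$
The expectation of a competing estimator changes by $(t+o(1))s$. By Cauchy–Schwarz, its variance is at least $s^2\{t^2/(e^{t^2}-1)-o(1)\}$. Let $t\downarrow0$. ∎

## Appendix C. Proof of the Curvature Lower Bound (Theorem 5.1)

We take $a=0$ and use normal coordinates at $o$. Let $F(x,y)=\frac12d_{\mathcal M}^2(x,y)$. For a signed measure $\Lambda$ on a finite set $\mathcal Y\subset\{|y|<r\}$, put
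$$F_\Lambda(x)=\sum_y\Lambda(y)F(x,y),\qquad G_x\Lambda=-\partial F_\Lambda(x),\qquad\mathcal L_x=\ker G_x.$$
A probability vector has Fréchet mean $x$ near $o$ exactly when it lies in $\mathcal L_x$. Also $G_0\delta_y=y$.

We always include in $\mathcal Y$ the set $\mathcal Y_0$ of the $2d$ points at distance $r/2$ on the coordinate axes. For small $x$, the map $G_x$ then has a right inverse $R_x$, smooth in $x$, whose values are measures of mass zero on $\mathcal Y_0$.

Let $P$ have full support on $\mathcal Y$ and be sufficiently close to the uniform law on $\mathcal Y_0$. Then $P_x=P-R_xG_xP$ is a probability vector of full support with mean $x$, for all $|x|\le3\rho$. Here $\rho\in(0,r/3]$ does not depend on $\mathcal Y$. The reference group always has law $P_0$.

We use Chebyshev's extrapolation inequality in the following form. A polynomial of degree at most $m$ that is bounded by $\epsilon$ on a ball of radius $s$ in an affine space is bounded by $\epsilon(2s'/s)^m$ on the concentric ball of radius $s'\ge s$.

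**Lemma C.1.** Suppose that the curvature at $o$ is nonzero. There are a finite set $\mathcal Y$ and a closed ball $\mathcal Q$ of probability vectors about $P_0$ with the following properties. The Fréchet mean $\bar x(Q)$ satisfies $|\bar x(Q)|\le\rho$ on $\mathcal Q$. Every polynomial map $\Phi$ of degree at most $m$ satisfies $\sup_{\mathcal Q}|\Phi-\bar x|\ge C^{-m}$.

*Proof.* Choose a unit vector $e$ whose Jacobi operator $\mathcal R_e$ is nonzero. Let $H(\Lambda)=\partial^2F_\Lambda(0)$, which is linear in $\Lambda$. The standard expansion of the squared distance gives
$$H(\delta_{\tau e})=I-\tfrac13\tau^2\mathcal R_e+O(\tau^3).$$
For a small fixed $\tau$, the measure $\Lambda_1=\delta_{\tau e}+\delta_{-\tau e}-2\delta_0$ therefore has mass zero, $G_0\Lambda_1=0$ and $H(\Lambda_1)\neq0$.

Since $H(\Lambda_1)$ is symmetric, there is a real $t$ such that $\Lambda^*=\delta_0+t\Lambda_1$ has singular $H(\Lambda^*)$. Let $z$ be a unit vector in its kernel. Take $\mathcal Y=\mathcal Y_0\cup\{0,\pm\tau e\}$ and $\Delta=R_0z$.

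By the implicit function theorem, $\bar x$ is smooth on a small ball $\mathcal Q$, and
$$H(Q)\,\partial_\Delta\bar x(Q)=z\qquad(Q\in\mathcal Q\cap\mathcal L_0).$$
Suppose $|\Phi-\bar x|\le\epsilon\le1$ on $\mathcal Q$. Markov's polynomial inequality bounds the second derivatives of $\Phi$ on $\mathcal Q$ by $Cm^4$. A difference quotient with step of order $\sqrt\epsilon$ then gives $|\partial_\Delta\Phi-\partial_\Delta\bar x|\le Cm^4\sqrt\epsilon$ on the ball of half the radius.

Consequently, the polynomial $z^\top H(Q)\partial_\Delta\Phi(Q)-1$ is bounded by $Cm^4\sqrt\epsilon$ on a fixed ball in the affine space of mass-one elements of $\mathcal L_0$. It has degree at most $m$ and equals $-1$ at $\Lambda^*$. Extrapolation gives $1\le C^m\sqrt\epsilon$. ∎

*Proof of Theorem 5.1.* By Lemma C.1, some coordinate of $\bar x$ is at uniform distance at least $C^{-m}$ from the polynomials of degree at most $m$. The Hahn–Banach theorem and the Jordan decomposition give probability measures $\pi_0,\pi_1$ on $\mathcal Q$ such that
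$$\int Q^{\otimes m}d\pi_0=\int Q^{\otimes m}d\pi_1,\qquad\Big|\int\bar x\,d\pi_1-\int\bar x\,d\pi_0\Big|\ge C^{-m}.$$

(a) Draw the laws of all $2K$ groups independently from $\pi_j$. The distribution of the data does not depend on $j$, while the two prior means of $v$ differ by at least $C^{-m}$. The bias is therefore at least $C^{-m}/2$ at some law.

(b) For $s\in(0,1]$, replace $\pi_j$ by $(1-s)\delta_{P_0}+s\pi_j$. Let $\bar u_j$ be the resulting prior mean of $\bar x$. Under hypothesis $j$, draw the laws $Q_1,\dots,Q_K$ of the first $K$ groups independently from this prior. Give each remaining group the law $P_x$, where
$$x=\bar u_j-\bar u_0-\frac1K\sum_{g\le K}\bar x(Q_g).$$
Then $|x|\le3\rho$ and $v=(\bar u_j-\bar u_0)/2$ exactly. So $v=0$ for $j=0$, and $|v|\ge sC^{-m}/2$ for $j=1$.

If $x$ were replaced by $-\bar u_0$, the two distributions of the data would coincide. The weights of $P_x$ are smooth and bounded below, so $\mathrm{KL}(P_x,P_{x'})\le C|x-x'|^2$. By Pinsker's inequality, the replacement changes each distribution in total variation by at most
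$$C\sqrt{mK}\;\mathbb E|x+\bar u_0|\le C\sqrt{ms}.$$
Take $s=\epsilon^2/(C'm)$ with $C'$ large. The null and alternative mixtures are then within $\epsilon$ in total variation. Enlarging $C$ absorbs the remaining factors and proves (b). ∎

## Appendix D. Proof for Paired Comparisons (Theorem 5.3)

A non-flat symmetric space contains a totally geodesic surface of constant nonzero curvature through $o$, obtained from any restricted root (Helgason, 1978). We use only laws on this surface, and its tangent plane is the plane in the theorem. After rescaling, we may assume that $d=2$ and that the curvature is $\pm1$. We keep the notation of Appendix C. Constants may now depend on $k$.

**Lemma D.1.** There are points $x_1,\dots,x_k$ with $|x_l|<\rho$, and a finite set $\mathcal Y\supset\mathcal Y_0$, with two properties.

(i) The map $\Lambda\mapsto(G_{x_1}\Lambda,\dots,G_{x_k}\Lambda)$ is onto $\mathbb R^{2k}$.

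(ii) For some $\Lambda_0$, every $x_l$ is a nondegenerate critical point of $F_{\Lambda_0}$.

*Proof.* We write the proof for curvature $1$. For curvature $-1$, use hyperbolic functions and replace $\pi$ by $\mathrm i\pi$.

The 2-jets of the functions $F(\cdot,y)$ at $k$ given points span a finite-dimensional space. That space is closed, so it contains the jets of all $y$-derivatives of $F$. It is also spanned by finitely many values of $y$. We may therefore use $y$-derivatives in the construction.

Let $\gamma$ be a unit-speed geodesic with $\gamma(0)=o$. Differentiate $F(\cdot,y)$ along the normal geodesic through $y=\gamma(t)$.

- The first derivative vanishes on $\gamma$. Its normal derivative at $\gamma(s)$ is $-(s-t)/\sin(s-t)$.
- The second derivative equals $(s-t)\cot(s-t)$ at $\gamma(s)$. Its normal derivative on $\gamma$ vanishes by reflection symmetry.

For distinct small $t$, the functions $(s-t)/\sin(s-t)$ are linearly independent, because they have poles at the distinct points $t+\pi$. The same holds for the functions $\partial_s[(s-t)\cot(s-t)]$. Take a $k$-dimensional span of the former and a $(k+1)$-dimensional span of the latter.

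Their Wronskians are analytic and not identically zero. Choose a short interval in $(-\rho,\rho)$ about a point where both are nonzero. By Rolle's theorem and compactness, nonzero members of the two spans have at most $k-1$ and $k$ zeros there, counted with multiplicity. Choose distinct $s_1,\dots,s_k$ in this interval, and put $x_l=\gamma(s_l)$.

The first span interpolates arbitrary normal derivatives at the $x_l$, and the second interpolates arbitrary tangential derivatives. Neither affects the other component, which proves (i).

The second span also has a nonzero member vanishing at all $s_l$, and these zeros are simple. This gives a function $f_1$ that is critical at each $x_l$, with nonzero second derivative along $\gamma$.

For a small fixed $\tau$, the function $f_0=F(\cdot,\gamma(\tau))+F(\cdot,\gamma(-\tau))-2F(\cdot,o)$ is critical along $\gamma$ near $o$. Its Hessian annihilates $\gamma'$. Its normal entry at $o$ is $2(\tau\cot\tau-1)\ne0$, and we take $\rho$ small enough that this entry stays nonzero for $|s|<\rho$. For large $t$, the function $f_1+tf_0$ has an invertible Hessian at every $x_l$. This proves (ii). ∎

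*Proof of Theorem 5.3.* Let $X$ be the union of small disjoint closed discs $X_l\subset\{|x|\le2\rho\}$ centered at the $x_l$. Take them so small that property (i) holds uniformly on $X_1\times\dots\times X_k$.

For $x\in X_i$, a small correction of $\Lambda_0$ gives a measure $\Lambda_x\in\mathcal L_x$ for which the points $x_l$, $l\neq i$, remain uniformly nondegenerate critical points. The implicit function theorem then gives a fixed $\vartheta>0$ such that
$$\text{every }\Lambda\in\mathcal L_x\text{ with }|\Lambda-\Lambda_x|\le\vartheta\text{ lies in }\mathcal L_{x_1'}\cap\dots\cap\mathcal L_{x_k'}\text{ for some }x_l'\in X_l.\tag{13}$$

Let $2c_0$ be the smallest weight of any $P_x$ with $x\in X$. For $0<\delta\le1$, let $\mathcal N$ be the compact set of triples $(x,P,Q)$ such that $x\in X$ and $P,Q\in\mathcal L_x$ are probability vectors with weights at least $c_0$ and $|P-Q|\le\delta$. The null laws for one subject are $P^{\otimes m}\otimes Q^{\otimes m}$.

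The alternative laws replace $Q$ by $Q'=Q-R_{x+v_0}G_{x+v_0}Q$. This vector has mean $x+v_0$ and satisfies $|Q'-Q|\le C|v_0|$. For small $v_0$ its weights are at least $c_0/2$. We bound the distance between the convex hulls of the two families, and may assume $v_0\ne0$.

Let $f:\mathcal Y^{2m}\to[-1,1]$, and put $\Phi(P,Q)=\int f\,d(P^{\otimes m}\otimes Q^{\otimes m})$. Let $(x^\circ,P^\circ,Q^\circ)$ minimize $\Phi$ on $\mathcal N$. Subtract a constant from $f$ so that the minimum is $0$, and call the maximum $\epsilon$.

Extend $\Phi$ to signed measures by the same formula, and write
$$\Phi(\Lambda,\Lambda+\Delta)=\sum_{j=0}^m\Phi_j(\Lambda;\Delta),$$
where $\Phi_j$ is homogeneous of degree $j$ in $\Delta$. For bounded $\Lambda$, we have $|\Phi_j(\Lambda;\Delta)|\le C^m|\Delta|^j$. Put $\kappa=\delta^k$ if $k\le m$, and $\kappa=0$ otherwise. When $|\Delta|\le2\delta$, the terms of degree at least $k$ total at most $C^m\kappa$.

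*Step 1: null directions.* Let $x\in X$ and $\Lambda,\Delta\in\mathcal L_x$, with $|\Lambda-P_x|\le c$ and $|\Delta|\le c\delta$ for a small constant $c$. Normalizing the masses of $\Lambda$ and $\Lambda+\Delta$ gives an element of $\mathcal N$. By homogeneity, $|\Phi(\Lambda,\Lambda+\Delta)|\le C^m\epsilon$.

Remove the terms of degree at least $k$, and extract coefficients along the lines $t\mapsto t\Delta$. This gives
$$|\Phi_j(\Lambda;\Delta)|\le C^m(\epsilon+\kappa)(|\Delta|/\delta)^j\qquad(j<k).\tag{14}$$
By homogeneity, (14) holds for all $\Delta\in\mathcal L_x$. By Chebyshev extrapolation, it holds for $\Lambda$ in any fixed bounded subset of $\mathcal L_x$, with a larger $C$.

*Step 2: all directions.* Take $\Lambda$ as in (13), with $x=x^\circ$. By Step 1, (14) holds for $\Delta$ in each of the $k$ subspaces $\mathcal L_{x_l'}$. By uniform surjectivity, the $k$ pairs of linear forms $G_{x_l'}$ can be completed to a uniformly well-conditioned system of coordinates for $\Delta$.

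A monomial of degree less than $k$ omits at least one of these pairs. It therefore survives restriction to the corresponding subspace $\mathcal L_{x_l'}$, where (14) bounds its coefficient. Hence (14) holds for all $\Delta$, with a larger $C$.

This is true for every $\Lambda$ in a ball of radius $\vartheta$ in $\mathcal L_{x^\circ}$. A second extrapolation gives (14) at $\Lambda=P^\circ$, for all $\Delta$.

*Step 3: comparison.* Suppose $C|v_0|\le\delta$. The vectors $Q^\circ-P^\circ$ and $(Q^\circ)'-P^\circ$ have norm at most $2\delta$ and differ by at most $C|v_0|$. Since $\Phi(P^\circ,Q^\circ)=0$, Step 2 yields
$$\Phi(P^\circ,(Q^\circ)')\le C_0^m(\epsilon+\kappa)|v_0|/\delta+C^m\kappa,$$
where $C_0$ depends on neither $f$, $m$ nor $\delta$.

Choose $\delta=C_0^m|v_0|$, with $C_0$ large. This is at most $1$ when $C_k\ge C_0$. For every $f$, the minimum of $\Phi$ over the alternatives then exceeds its maximum over the null by at most $C^m\kappa$.

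By separation of compact convex sets, there are a null mixture $\nu_0$ and an alternative mixture $\nu_1$ with $\|\nu_1-\nu_0\|_1\le C^m\kappa$. They coincide if $k>m$. Otherwise, every atom of $\nu_0$ is at least $c_0^{2m}$, so $\chi^2(\nu_1,\nu_0)\le C^m|v_0|^{2k}$.

Draw the $K$ subjects independently from these mixtures. By Pinsker's inequality, the two distributions of the data are within $C^m\sqrt K|v_0|^k$ in total variation. Every law in the first mixture has $v=0$, and every law in the second has $v=v_0$. The power bound follows. ∎
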